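# Low-rank LMS: Near-Optimal Worst-Case and Tracking Bounds for Adaptive Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—The least mean square (LMS) filter obeys an energy inequality that bounds its errors for every sequence of inputs and disturbances. This paper shows that, in matrix completion, low rank improves that inequality by the coherence $\nu$ of the target. For an incoherent $M\times N$ matrix of rank $r$ with $M\ge N$, the coherence is of order $r/N$. A deterministic polynomial-time recursion is given whose cumulative squared prediction error is at most the noise energy plus $O(p\nu)$ times the squared Frobenius distance from an arbitrary initial guess to the target. Distances are measured up to a chosen resolution, and $p$ is doubly logarithmic in the dimension and the dynamic range. The order of the entries and the noise may be adversarial, and the bound extends to moving targets. Under random sampling, the recursion forgets any initialization exponentially fast and attains the minimax tracking error within a factor $O(p)$, from the noiseless to the noise-dominated regime. No bound involves a condition number. In contrast, three existing nuclear norm LMS algorithms lag as much as unregularized LMS, up to a constant, for every tuning.**

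***Index Terms*—Least mean squares, low rank matrix completion, $H^\infty$ filtering, minimax tracking**

## I. Introduction

The robustness of the LMS algorithm is explained by a deterministic fact. Its prediction error energy never exceeds the noise energy plus a multiple of the squared initial error [2], [3]. The same fact determines its speed. If one entry of an $M\times N$ matrix is measured at random per step, LMS needs order $MN$ steps to halve its error.

A rank-$r$ matrix has only about $r(M+N)$ degrees of freedom, so one would like to follow it much faster. Tripathi, Mohan, and Rajawat [1] formulated this adaptive matrix completion problem for targets with bounded, possibly adversarial, increments. They proposed adaptive singular value thresholding (ASVT), singular value regularized LMS (SVR-LMS), and proximal LMS (PLMS). However, their steady-state bounds are smallest when the regularization is switched off. They leave open how much low rank can help, and whether a recursion that stores no measurements can realize the gain.

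This paper answers both questions up to a doubly logarithmic factor $p$. The main contribution is a filter that satisfies the energy inequality of LMS with the regressor energy reduced from $1$ to $O(p\nu)$. It may therefore use a step size of order $1/(p\nu)$, although it does not know the singular subspaces of the target. The inequality holds along every sample path and from every initial state.

Sec. I-A discusses earlier work, and Sec. II gives the model. Sec. III presents the filter and its guarantees. Sec. IV gives lower bounds and a comparison with [1], and Sec. V concludes. The proofs are in the appendices.

### A. Related Work

Worst-case bounds for LMS are due to Hassibi, Sayed, and Kailath [2] and to Cesa-Bianchi, Long, and Warmuth [3]. Other norms and moving targets are treated in [4], [5].

The closest work on adversarially ordered entries is that of Hazan, Kale, and Shalev-Shwartz [6]. They represent a matrix by positive semidefinite matrices of small diagonal and trace. For a matrix $\mathbf X$ of coherence $\nu$, their regret is governed by $\nu\|\mathbf X\|_2\|\mathbf X\|_\star\log(M+N)$. Christiano [7] removed such a logarithm in a related problem with a log-determinant regularizer. These bounds depend on the size of the target, whereas exponential forgetting calls for a bound in terms of the current error. Subtracting a guess from the data does not give the factor $\nu$, because the difference of two incoherent matrices can lie in a single row.

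For a fixed matrix and uniform noiseless samples, Jin, Kakade, and Netrapalli [8] analyze stochastic gradient descent after a batch initialization. Their updates are far cheaper than the ones proposed here, but their sample count contains $r^2$ and the fourth power of the condition number. Recent batch algorithms approach or reach the optimal sample count [9], [10]. Others tolerate arbitrary fixed perturbations [11] or semi-random sampling [12]. All of these concern a fixed matrix and need random samples.

Moving targets are estimated by locally weighted batch programs in [13], for a Gaussian random walk in one factor, and in [14], for twice differentiable paths. In their completion bounds, the largest entry of the target acts as an additional noise level.

Three ingredients of the proposed filter are borrowed: the semidefinite representation of [6], the inverse-power potential of Allen-Zhu, Liao, and Orecchia [15], and a second-order correction as in Steinhardt and Liang [16]. The new ingredient is a multiscale representation. Its divergence is bounded by the squared Frobenius distance between *any* two matrices, while the cost of an update depends on the coherence of the *target alone*.

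Bold capitals denote matrices. The Frobenius, spectral, and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$, and $\|\cdot\|_\star$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. A scalar function of a symmetric matrix, such as $|\mathbf A|$ or $\min(\mathbf A,1)$, acts on its eigenvalues. Throughout, $M\ge N$, $n:=M+N$, and

$$\mathbf H(\mathbf X):=\begin{bmatrix}\mathbf 0&\mathbf X\\ \mathbf X^T&\mathbf 0\end{bmatrix}.$$

## II. Problem Formulation and Background

Fix $B>0$ and $1/N\le\nu\le1$. Let $\mathcal X$ be the set of $M\times N$ matrices with $\|\mathbf X\|_2\le B$ such that, in the compact singular value decomposition $\mathbf X=\mathbf U\mathbf\Sigma\mathbf V^T$, all rows of $\mathbf U$ and $\mathbf V$ have squared norm at most $\nu$. Rank $r$ and standard incoherence parameter $\mu_0$ correspond to $\nu=\mu_0r/N$. The nonzero singular values may be arbitrarily small.

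At time $t$, the filter receives a 0-1 matrix $\mathbf J_t$ with a single nonzero entry, and the measurement

$$y_t=\langle\mathbf J_t,\mathbf X_t^\star\rangle+\xi_t. \tag{1}$$

Its prediction $\hat{\mathbf X}_t$ depends only on earlier measurements. The output error and the a priori error are

$$e_t:=y_t-\langle\mathbf J_t,\hat{\mathbf X}_t\rangle,\qquad \bar e_t:=e_t-\xi_t=\langle\mathbf J_t,\mathbf X_t^\star-\hat{\mathbf X}_t\rangle.$$

When several entries arrive together, as in [1], they are processed one at a time.

## III. Proposed Method

### A. The Least Mean Squares Algorithm

The LMS update is $\hat{\mathbf X}_{t+1}=\hat{\mathbf X}_t+\mu e_t\mathbf J_t$. It changes the energy $\frac12\|\hat{\mathbf X}-\mathbf X_t^\star\|_F^2$ by

$$-\mu e_t\bar e_t+\frac{\mu^2}{2}e_t^2=\frac\mu2\left[\xi_t^2-\bar e_t^2-(1-\mu)e_t^2\right]. \tag{2}$$

The aim is to replace $1-\mu$ by $1-\mu\kappa$, with $\kappa$ nearly as small as $\nu$. The following assumptions will be used. The worst-case result needs only the first.

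**A1.** $\mathbf X_t^\star\in\mathcal X$ for all $t\ge1$.

**A2.** There is a filtration $\{\mathcal F_t\}$ such that $\mathbf X_t^\star$ and the measurements before time $t$ are $\mathcal F_t$-measurable, and $\mathbf X_1^\star$ is deterministic. Given $\mathcal F_t$, each position is sampled with probability at least $\rho>0$. With $m_t:=\mathbb E[\xi_t\mid\mathcal F_t,\mathbf J_t]$, the noise satisfies

$$\mathbb E[\xi_t^2\mid\mathcal F_t]\le\sigma^2,\qquad \mathbb E[m_t^2\mid\mathcal F_t]\le\rho\beta^2.$$

**A3.** $\|\mathbf X_{t+1}^\star-\mathbf X_t^\star\|_F\le\alpha$ for all $t\ge1$.

Both the target and the sampling distribution may react to the past. Zero-mean noise has $\beta=0$. Under uniform sampling, $\rho=1/(MN)$, and $\beta$ bounds the Frobenius norm of any systematic departure from the low-rank model.

### B. Multiscale LMS

Choose a resolution $0<\delta\le B$, and set

$$K:=\left\lceil\log_2\frac{4B\sqrt n}{\delta}\right\rceil,\quad \varepsilon:=\frac{\nu}{2K},\quad p:=\lceil\log_2(16K)\rceil,\quad \kappa:=672\,p\nu. \tag{3}$$

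Thus $p=O(\log\log(nB/\delta))$. Distances are measured by

$$\Delta(\mathbf X,\mathbf X'):=\|\mathbf X-\mathbf X'\|_F+\delta\,1\{\mathbf X\ne\mathbf X'\}.$$

The filter has one layer for each scale $s_k:=2^{k+1-K}B$, $1\le k\le K$. Let

$$f_k(x):=x\cos^2\!\left(\frac\pi2\log_2\frac{2x}{s_k}\right)\qquad\text{for } s_k/4\le x\le s_k,$$

and let $f_k$ vanish elsewhere, except that $f_1(x):=x$ on $[0,s_1/2]$. Then $0\le f_k\le s_k$, and at most two of the $f_k$ are nonzero at any point. Moreover,

$$\sum_k f_k(x)=\max(x,0)\qquad\text{for } x\le B. \tag{4}$$

With $\varphi(x):=\varepsilon x^{-p-1}$, any $\mathbf X\in\mathbb R^{M\times N}$ is encoded by

$$\mathbf P_k(\mathbf X):=\varepsilon\mathbf I+\frac{f_k(\mathbf H(\mathbf X))}{s_k},\qquad \mathbf L_k(\mathbf X):=\varphi^{-1}(\mathbf P_k(\mathbf X)). \tag{5}$$

A *state* is a tuple $\mathcal L=(\mathbf L_1,\dots,\mathbf L_K)$ with $\mathbf 0\prec\mathbf L_k\preceq\mathbf I$. The encoding $\mathcal L(\mathbf X)$ given by (5) is a state.

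Given a state and a regressor $\mathbf J$, put $\mathbf A:=\mathbf H(\mathbf J)$ and $\mathbf P_k:=\varphi(\mathbf L_k)$, and define

$$z_k:=\langle\mathbf P_k,\mathbf A\rangle,\quad d_k:=\langle\mathbf P_k,|\mathbf A|\rangle,\quad \hat z_k:=z_k\,1\{d_k\le8\nu\},\quad \hat y(\mathbf J):=\sum_ks_k\hat z_k. \tag{6}$$

If $\mathbf J$ selects position $(i,j)$, then $z_k=2[\mathbf P_k]_{i,M+j}$ and $d_k=[\mathbf P_k]_{ii}+[\mathbf P_k]_{M+j,M+j}$, and we set $[\hat{\mathbf X}]_{ij}:=\hat y(\mathbf J)$. A layer is thus ignored where its diagonal is too large to come from a matrix in $\mathcal X$.

After an output error $e$, layer $k$ uses $a_k:=\mu e/s_k$ and the increment

$$\mathbf\Gamma_k:=\begin{cases}-a_k\mathbf A+16p\,a_k^2|\mathbf A|, & |a_k|\le\frac1{16p},\ \ d_k\le8\nu,\\[3pt] \frac1{4p}(\varepsilon/d_k)^{1/(p+1)}\,|\mathbf A|, & |a_k|\le\frac1{16p},\ \ d_k>8\nu,\\[3pt] \mathbf 0, & |a_k|>\frac1{16p}.\end{cases} \tag{7}$$

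The first case is a corrected gradient step. The second shrinks an oversized diagonal. The third skips layers that are too fine for the current error. Algorithm 1 also has a leakage parameter $0\le\gamma<1$, which pulls the state toward the encoding of its own prediction.

> **Algorithm 1: The Multiscale LMS Algorithm**
>
> **Data:** $\{\mathbf J_t,y_t\}_{t\ge1}$
>
> **Result:** predictions $\{\hat{\mathbf X}_t\}$ and averaged estimates $\{\bar{\mathbf X}_t\}$
>
> **Initialization:** $\mu$, $\gamma$, any $\mathbf X_0\in\mathbb R^{M\times N}$; $\mathcal L_1=\mathcal L(\mathbf X_0)$, $\bar{\mathbf X}_1=\mathbf X_0$
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Form $\hat{\mathbf X}_t$ from $\mathcal L_t$ by (6). Receive $(\mathbf J_t,y_t)$ and compute $e_t$.
> 2. Form $\mathcal L_t^+$ by replacing each $\mathbf L_k$ in $\mathcal L_t$ with $\min(\mathbf L_k+\mathbf\Gamma_k,1)$.
> 3. Update $\mathcal L_{t+1}=(1-\gamma)\mathcal L_t^++\gamma\mathcal L(\hat{\mathbf X}_t)$.
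> 4. Update $\bar{\mathbf X}_{t+1}=(1-\gamma)\bar{\mathbf X}_t+\gamma\hat{\mathbf X}_t$.
>
> **end**

Each step uses $O(K)$ eigendecompositions of size $n$, and the memory is $O(Kn^2)$. The counterpart of (2) is the following proposition, proved in Appendix B.

**Proposition 1.** *Every $\mathcal L_t^+$ and $\mathcal L_t$ is a state. There is a function $\mathcal E(\mathcal L;\mathbf X)\ge0$, convex in $\mathcal L$ and with $\mathcal E(\mathcal L(\mathbf X);\mathbf X)=0$, that has two properties.*

*(a) For every state $\mathcal L$ and all $\mathbf X,\mathbf X'\in\mathbb R^{M\times N}$,*

$$\sqrt{\mathcal E(\mathcal L;\mathbf X')}\le\sqrt{\mathcal E(\mathcal L;\mathbf X)}+17\,\Delta(\mathbf X,\mathbf X'). \tag{8}$$

*(b) Whenever $\mathbf X_t^\star\in\mathcal X$,*

$$\mathcal E(\mathcal L_t^+;\mathbf X_t^\star)-\mathcal E(\mathcal L_t;\mathbf X_t^\star)\le\frac\mu2\left[\xi_t^2-\bar e_t^2-(1-\mu\kappa)e_t^2\right]. \tag{9}$$

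### C. Worst-Case Performance

The main result involves no probability. It is proved in Appendix C.

**Theorem 1.** *Let $\gamma=0$ and $0<\mu\le1/\kappa$, and put $\mathbf X_0^\star:=\mathbf X_0$. For all targets satisfying* (A1), *all positions, all noise values, and all $T$,*

$$\left(\sum_{t=1}^T\left[\bar e_t^2+(1-\mu\kappa)e_t^2\right]\right)^{1/2}\le\left(\sum_{t=1}^T\xi_t^2\right)^{1/2}+\frac{25}{\sqrt\mu}\sum_{t=1}^T\Delta(\mathbf X_{t-1}^\star,\mathbf X_t^\star). \tag{10}$$

*For a constant target $\mathbf X^\star$ and $\mu=1/\kappa$,*

$$\sum_{t=1}^T\bar e_t^2\le\sum_{t=1}^T\xi_t^2+578\,\kappa\left(\|\mathbf X^\star-\mathbf X_0\|_F+\delta\right)^2. \tag{11}$$

By (2), LMS with $\mu=1$ satisfies such a bound with weight $1$ on the squared initial error. Theorem 1 reduces this weight to $O(p\mu_0r/N)$ and keeps the noise gain exactly one. The guess $\mathbf X_0$ need not be incoherent or of low rank. Since the noise is arbitrary, the bounds hold simultaneously for every sequence in $\mathcal X$ that is offered as an explanation of the data.

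### D. Tracking Performance

Under (A2), leakage turns the prediction bound into a bound on the whole matrix. The proof is also in Appendix C.

**Theorem 2.** *Under* (A1)–(A3), *let $0<\mu\le1/\kappa$ and $\gamma=\mu\rho/2000$. For all $t\ge1$,*

$$\left(\mathbb E\|\bar{\mathbf X}_t-\mathbf X_t^\star\|_F^2\right)^{1/2}\le2e^{-\mu\rho(t-1)/4000}\|\mathbf X_0-\mathbf X_1^\star\|_F+\frac{6000(\alpha+\delta)}{\mu\rho}+2\sigma\sqrt{\frac{\mu\kappa}{\rho}}+2\beta. \tag{12}$$

To optimize the step size, define

$$\psi(x):=\frac{x\alpha}{\rho}+\left(\frac{x\alpha\sigma^2}{\rho^2}\right)^{1/3}.$$

For $\beta=0$, $\delta\le\alpha$, and $\mu=\min\{1/\kappa,\ (\alpha^2/(\rho\kappa\sigma^2))^{1/3}\}$, Theorem 2 gives

$$\limsup_{t\to\infty}\left(\mathbb E\|\bar{\mathbf X}_t-\mathbf X_t^\star\|_F^2\right)^{1/2}=O(\psi(p\nu)). \tag{13}$$

Under uniform sampling with $\mu=1/\kappa$, the time constant is $O(p\mu_0rM)$ measurements. For bounded $\mu_0$, this is the number of degrees of freedom up to the factor $p$. If the target has rank at most $r$, replacing $\bar{\mathbf X}_t$ by its best rank-$r$ approximation at most doubles the error.

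### E. General Regressors

Proposition 1 and Theorem 1 are not limited to entries. Let $\mathbf J_t$ be arbitrary with $\|\mathbf J_t\|_2\le1$ and $\|\mathbf J_t\|_\star\le R$, where $R\ge1$. Use $\hat y(\mathbf J_t)$ as the prediction, so that $e_t=y_t-\hat y(\mathbf J_t)$ and $\bar e_t=e_t-\xi_t$. Replace $K$ by $KR$ in the definitions of $\varepsilon$ and $p$.

Both results then hold if (A1) is replaced by $\|\mathbf X_t^\star\|_2\le B$ and

$$\tfrac12\operatorname{tr}\!\left[\mathbf U_t^T(\mathbf J_t\mathbf J_t^T)^{1/2}\mathbf U_t\right]+\tfrac12\operatorname{tr}\!\left[\mathbf V_t^T(\mathbf J_t^T\mathbf J_t)^{1/2}\mathbf V_t\right]\le\nu, \tag{14}$$

where $\mathbf U_t,\mathbf V_t$ are the singular factors of $\mathbf X_t^\star$. The left side never exceeds the rank, so this covers matrix sensing and, with diagonal matrices, sparse system identification. For entries, $R=1$ and (A1) implies (14). Appendix B is written in this generality.

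## IV. Performance Limits

### A. Lower Bounds for All Algorithms

The next theorem, proved in Appendix D, places no restriction on time or memory.

**Theorem 3.** *Let $\nu\ge4/N$.*

*(a) For every filter and every $0<w\le B$, there are a constant rank-one target in $\mathcal X$ with $\|\mathbf X^\star\|_F=w$ and noiseless measurements for which $\mathbb E\sum_t\bar e_t^2\ge\nu w^2/2$. Moreover, no deterministic filter satisfies* (11) *with a noise gain smaller than one, even if the last term is replaced by an arbitrary finite function of $\mathbf X^\star$.*

*(b) Let $1\le r\le\nu N/4$, $0<\rho\le1/(MN)$, $\alpha>0$, $\sigma\ge0$, and $\psi(\nu)\le B/2$. For every sufficiently large $t$ and every estimator $\tilde{\mathbf X}_t$ based on the first $t$ measurements, there is a model satisfying* (A1)–(A3), *with $\beta=0$ and a deterministic rank-$r$ trajectory, such that*

$$\left(\mathbb E\|\tilde{\mathbf X}_t-\mathbf X_t^\star\|_F^2\right)^{1/2}\ge\psi(\nu)/24.$$

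Thus (11) and (13) are both optimal within a factor $O(p)$.

### B. Comparison with Nuclear Norm LMS

Let $\mathbf D_\lambda$ denote soft thresholding of singular values, and let $\hat{\mathbf U}_t,\hat{\mathbf V}_t$ be the compact singular factors of $\hat{\mathbf X}_t$. In the present notation, the algorithms of [1] are

$$\begin{aligned}&\text{ASVT:}&&\mathbf Y_{t+1}=\mathbf Y_t+\mu e_t\mathbf J_t,\qquad\hat{\mathbf X}_t=\mathbf D_\lambda(\mathbf Y_t),\\&\text{SVR-LMS:}&&\hat{\mathbf X}_{t+1}=\hat{\mathbf X}_t+\mu e_t\mathbf J_t-\mu\lambda\hat{\mathbf U}_t\hat{\mathbf V}_t^T,\\&\text{PLMS:}&&\hat{\mathbf X}_{t+1}=\mathbf D_{\mu\lambda}(\hat{\mathbf X}_t+\mu e_t\mathbf J_t).\end{aligned}$$

**Theorem 4.** *Let sampling be i.i.d. and uniform with $\rho=1/(MN)\le1/20$. Let the noise be independent $\mathcal N(0,\sigma^2)$ with $0<\sigma\le\alpha/(20\sqrt\rho)$, and let $\alpha/\rho\le B$. There is a rank-one trajectory satisfying* (A1) *and* (A3) *on which each of the three algorithms, for all constants $\mu>0$ and $\lambda\ge0$, has*

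$$\limsup_{t\to\infty}\left(\mathbb E\|\hat{\mathbf X}_t-\mathbf X_t^\star\|_F^2\right)^{1/2}\ge\frac{\alpha}{20\rho}.$$

The proof is in Appendix E. If also $\sigma\le\nu\alpha/\sqrt\rho$, then (13) is $O(p\nu\alpha/\rho)$. With $\nu=1/N$, the proposed filter therefore has a smaller error on the same trajectory by a factor of order at least $N/p$.

## V. Conclusion

This paper established an LMS-type energy inequality for low-rank matrices, in which the coherence of the unknown target takes the place of the regressor energy. The inequality determines the best worst-case prediction bound and the minimax tracking error up to a doubly logarithmic factor. Whether that factor is necessary remains open. The constants were not optimized and the updates use dense matrices, so a low-complexity filter with the same guarantees is also an open problem.

## Appendix A: Preliminaries

Let symmetric $n\times n$ matrices $\mathbf Y,\mathbf Y'$ have orthonormal eigenpairs $(y_i,\mathbf u_i)$ and $(y'_j,\mathbf u'_j)$. The weights $w_{ij}:=(\mathbf u_i^T\mathbf u'_j)^2$ sum to $n$. For any scalar functions $f,h$,

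$$\operatorname{tr}[f(\mathbf Y)h(\mathbf Y')]=\sum_{i,j}w_{ij}f(y_i)h(y'_j). \tag{15}$$

In particular, $\|f(\mathbf Y)-f(\mathbf Y')\|_F^2=\sum_{i,j}w_{ij}(f(y_i)-f(y'_j))^2$. As in Klein's inequality, this reduces trace inequalities to scalar ones.

For positive definite matrices, define the convex potential and its Bregman divergence by

$$\Phi(\mathbf L):=\frac\varepsilon p\operatorname{tr}\mathbf L^{-p},\qquad D(\mathbf L;\mathbf L^\star):=\Phi(\mathbf L)-\Phi(\mathbf L^\star)+\langle\varphi(\mathbf L^\star),\mathbf L-\mathbf L^\star\rangle.$$

**Lemma 1.** *Let $\mathbf 0\prec\mathbf L^\star,\mathbf L'\preceq\mathbf I$.*

*(a) If $\mathbf L\succ\mathbf 0$, then $D(\min(\mathbf L,1);\mathbf L^\star)\le D(\mathbf L;\mathbf L^\star)$.*

*(b) If $\mathbf 0\prec\mathbf L\preceq\mathbf I$, then*

$$\sqrt{D(\mathbf L;\mathbf L')}\le\sqrt{D(\mathbf L;\mathbf L^\star)}+\sqrt3\,\big\|\varphi(\mathbf L')^{1/2}-\varphi(\mathbf L^\star)^{1/2}\big\|_F.$$

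*Proof:* By (15), $D$ is a weighted sum of the scalar divergences

$$D(l;l^\star)=\int_{l^\star}^l\big(\varphi(l^\star)-\varphi(x)\big)\,dx$$

between eigenvalues. This function increases in $l$ for $l\ge l^\star$, which proves (a).

For $l,l^\star\in(0,1]$, we claim that

$$\varphi(l^\star)(l-l^\star)^2\le D(l;l^\star)\le2\left(\sqrt{\varphi(l)}-\sqrt{\varphi(l^\star)}\right)^2. \tag{16}$$

The integrand equals $\varphi(l^\star)(1-(l^\star/x)^{p+1})$. Replacing $p+1$ by $2$ preserves its sign and does not increase its magnitude. Hence $D(l;l^\star)\ge\varphi(l^\star)(l-l^\star)^2/l$, which gives the lower bound.

For the upper bound, let $x\le y$ be the two numbers. Then $D(l;l^\star)\le(y-x)(\varphi(x)-\varphi(y))$. It suffices to multiply the inequalities

$$y-x\le1-\frac xy\le1-\sqrt{\frac{\varphi(y)}{\varphi(x)}},\qquad \varphi(x)-\varphi(y)\le2\sqrt{\varphi(x)}\left(\sqrt{\varphi(x)}-\sqrt{\varphi(y)}\right).$$

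Now put $\mathbf S:=\varphi(\mathbf L^\star)^{1/2}$ and $\mathbf W:=\varphi(\mathbf L')^{1/2}-\mathbf S$. Since $\mathbf S$ commutes with $\mathbf L^\star$, every term in the expansion of $\operatorname{tr}[\mathbf S^2(\mathbf L-\mathbf L^\star)^2]$ has the form (15). Thus (16) gives

$$\|\mathbf S(\mathbf L-\mathbf L^\star)\|_F^2\le D(\mathbf L;\mathbf L^\star),\qquad D(\mathbf L^\star;\mathbf L')\le2\|\mathbf W\|_F^2.$$

The definition of $D$ gives the identity

$$D(\mathbf L;\mathbf L')=D(\mathbf L;\mathbf L^\star)+D(\mathbf L^\star;\mathbf L')+\langle\mathbf S\mathbf W+\mathbf W\mathbf S+\mathbf W^2,\ \mathbf L-\mathbf L^\star\rangle.$$

By the Cauchy–Schwarz inequality and $\mathbf L-\mathbf L^\star\preceq\mathbf I$, the right side is at most

$$D(\mathbf L;\mathbf L^\star)+2\|\mathbf W\|_F\sqrt{D(\mathbf L;\mathbf L^\star)}+3\|\mathbf W\|_F^2.$$

This proves (b). ∎

**Lemma 2.** *Let $\mathbf L\succ\mathbf 0$, and let $\mathbf T,\mathbf C$ be symmetric with $\|\mathbf T\|_2\le1$. Put $d:=\langle\varphi(\mathbf L),\mathbf T^2\rangle$ and $g:=(d/\varepsilon)^{1/(p+1)}$. If $pg\|\mathbf C\|_2\le1/2$, then $\mathbf L+\mathbf{TCT}\succ\mathbf 0$, and for every $\mathbf L^\star\succ\mathbf 0$,*

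$$D(\mathbf L+\mathbf{TCT};\mathbf L^\star)-D(\mathbf L;\mathbf L^\star)\le\langle\varphi(\mathbf L^\star)-\varphi(\mathbf L),\mathbf{TCT}\rangle+2pgd\,\|\mathbf C\|_2^2.$$

*Proof:* Let $\mathbf G:=\mathbf L^{-1}$, $1\le u\le p+1$, and $\theta:=(p+1)/u$. For a unit vector $\mathbf x$, we have $\|\mathbf{Tx}\|\le1$. Jensen's inequality in the eigenbasis of $\mathbf G$ therefore gives

$$(\mathbf x^T\mathbf T\mathbf G^u\mathbf T\mathbf x)^\theta\le\mathbf x^T\mathbf T\mathbf G^{p+1}\mathbf T\mathbf x.$$

Summing over an eigenbasis of $\mathbf T\mathbf G^u\mathbf T$ shows that its Schatten $\theta$-norm is at most $g^u$. In particular, $\|\mathbf G^{1/2}\mathbf{TCT}\mathbf G^{1/2}\|_2\le g\|\mathbf C\|_2\le1/2$. This proves positive definiteness and the absolute convergence of

$$(\mathbf L+\mathbf{TCT})^{-1}=\sum_{m\ge0}(-\mathbf{GTCT})^m\mathbf G.$$

Expand the trace of the $p$-th power of this series. There are $\binom{m+p-1}{m}\le p^m$ terms of degree $m\ge1$ in $\mathbf C$. By cyclicity, each has the form

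$$(-1)^m\operatorname{tr}\prod_{j=1}^m\left(\mathbf C\,\mathbf T\mathbf G^{u_j}\mathbf T\right),\qquad u_j\ge1,\qquad\sum_ju_j=p+m.$$

In particular, $u_j\le p+1$. Hölder's inequality for Schatten norms [17], with exponents $(p+m)/u_j\ge(p+1)/u_j$, bounds each term in magnitude by $\|\mathbf C\|_2^mg^{p+m}$.

The terms of degree one contribute $-\langle\varphi(\mathbf L),\mathbf{TCT}\rangle$ to $\Phi(\mathbf L+\mathbf{TCT})$. Those of higher degree contribute at most

$$\frac\varepsilon p\,g^p\sum_{m\ge2}(pg\|\mathbf C\|_2)^m\le2p\,\varepsilon g^{p+2}\|\mathbf C\|_2^2=2pgd\,\|\mathbf C\|_2^2.$$

Adding $\langle\varphi(\mathbf L^\star),\mathbf{TCT}\rangle$ completes the proof. ∎

## Appendix B: The Energy Inequality

*Proof of Proposition 1:* Define

$$\mathcal E(\mathcal L;\mathbf X):=\sum_{k=1}^Ks_k^2\,D(\mathbf L_k;\mathbf L_k(\mathbf X)).$$

This function is nonnegative, convex in $\mathcal L$, and zero at $\mathcal L=\mathcal L(\mathbf X)$.

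*Part (a).* Let $q_k:=\sqrt{s_kf_k}$. For $k\ge2$, this function is continuous and supported on $[s_k/4,s_k]$. Inside that interval,

$$q_k'(x)^2\le\frac{s_k}{x}\left(\frac14+\frac{\pi^2}{4\ln^22}\right)\le22.$$

Almost every point lies in at most two such intervals. Hence $x\mapsto(q_k(x))_{k\ge2}$ is $\sqrt{44}$-Lipschitz. Also, $0\le q_1\le s_1\le\delta/\sqrt n$. Consequently,

$$\sum_k(q_k(x)-q_k(x'))^2\le44(x-x')^2+\delta^2/n.$$

The same bound holds for $h_k:=(\varepsilon s_k^2+q_k^2)^{1/2}$, which is a 1-Lipschitz function of $q_k$. Since $s_k\mathbf P_k(\mathbf X)^{1/2}=h_k(\mathbf H(\mathbf X))$, identity (15) yields

$$\sum_ks_k^2\big\|\mathbf P_k(\mathbf X)^{1/2}-\mathbf P_k(\mathbf X')^{1/2}\big\|_F^2\le88\|\mathbf X-\mathbf X'\|_F^2+\delta^2.$$

Lemma 1(b) and Minkowski's inequality now give (8) for $\mathbf X\ne\mathbf X'$, because $\sqrt{3\cdot88}<17$. The case $\mathbf X=\mathbf X'$ is trivial.

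*Part (b).* Drop the time index, and put

$$z_k^\star:=\langle\mathbf P_k(\mathbf X^\star),\mathbf A\rangle,\qquad d_k^\star:=\langle\mathbf P_k(\mathbf X^\star),|\mathbf A|\rangle.$$

The positive eigenvalues of $\mathbf H(\mathbf X^\star)$ are the nonzero singular values of $\mathbf X^\star$. Their eigenvectors are the stacked singular vectors $(\mathbf u_j;\mathbf v_j)/\sqrt2$. If $\mathbf\Pi$ projects onto their span, then (14) reads $\langle\mathbf\Pi,|\mathbf A|\rangle\le\nu$.

Each matrix $f_k(\mathbf H(\mathbf X^\star))/s_k$ lies between $\mathbf 0$ and $\mathbf\Pi$, and their sum is at most $2\mathbf\Pi$. Further, $\operatorname{tr}\mathbf A=0$, $\varepsilon\operatorname{tr}|\mathbf A|\le\nu/K$, and $-|\mathbf A|\preceq\mathbf A\preceq|\mathbf A|$. These facts and (4) give

$$|z_k^\star|\le\nu,\qquad d_k^\star\le2\nu,\qquad\sum_kd_k^\star\le3\nu,\qquad\sum_ks_kz_k^\star=\langle\mathbf J,\mathbf X^\star\rangle. \tag{17}$$

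Likewise $|z_k|\le d_k$, so that $|\hat z_k|\le8\nu$.

Let $I_k$ be the change in $D(\mathbf L_k;\mathbf L_k(\mathbf X^\star))$ caused by adding $\mathbf\Gamma_k$. Put $\mathbf T:=|\mathbf A|^{1/2}$ and $g:=(d_k/\varepsilon)^{1/(p+1)}$. The choice of $p$ ensures that $(8\nu/\varepsilon)^{1/(p+1)}\le2$. Consider the three cases of (7).

*First case.* Here $g\le2$ and $\mathbf\Gamma_k=\mathbf{TCT}$, where $\mathbf C=-a_k\operatorname{sgn}(\mathbf A)+16pa_k^2\mathbf I$. Since $\|\mathbf C\|_2\le2|a_k|\le1/(8p)$, Lemma 2 applies and gives

$$I_k\le a_k(z_k-z_k^\star)+16pa_k^2(d_k^\star-d_k)+16pa_k^2d_k=a_k(\hat z_k-z_k^\star)+16pa_k^2d_k^\star.$$

The correction has cancelled the filter's own diagonal $d_k$ and left only that of the target.

*Second case.* Here $\mathbf C=\mathbf I/(4pg)$, and Lemma 2 applies again. We have $d_k^\star\le d_k/4$ and $d_k/g=d_k^{p/(p+1)}\varepsilon^{1/(p+1)}\ge4\nu$. Since $\hat z_k=0$,

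$$I_k\le\frac{d_k^\star-d_k/2}{4pg}\le-\frac{d_k}{16pg}\le-\frac{\nu}{4p}\le-\nu|a_k|\le a_k(\hat z_k-z_k^\star).$$

*Third case.* Here $I_k=0\le a_k(\hat z_k-z_k^\star)+9\nu|a_k|$. The scales in this case satisfy $s_k<16p\mu|e|$, so their sum is at most $32p\mu|e|$.

In all cases $\mathbf L_k+\mathbf\Gamma_k\succ\mathbf 0$. Thus $\mathcal L^+$ is a state, and so is its convex combination with $\mathcal L(\hat{\mathbf X})$. By Lemma 1(a), clipping does not increase the divergence. Multiplying by $s_k^2$, summing, and using (17) gives

$$\mathcal E(\mathcal L^+;\mathbf X^\star)-\mathcal E(\mathcal L;\mathbf X^\star)\le-\mu e\bar e+(48+288)p\nu\mu^2e^2=-\mu e\bar e+\frac\kappa2\mu^2e^2. \tag{18}$$

Since $-2e\bar e=\xi^2-\bar e^2-e^2$, this is (9). ∎

## Appendix C: Performance of Multiscale LMS

*Proof of Theorem 1:* Write $\Delta_t:=\Delta(\mathbf X_{t-1}^\star,\mathbf X_t^\star)$ and

$$F_t:=\mathcal E(\mathcal L_{t+1};\mathbf X_t^\star)+\frac\mu2\sum_{\tau=1}^t\left[\bar e_\tau^2+(1-\mu\kappa)e_\tau^2\right].$$

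All summands are nonnegative, and $F_0=0$. Applying (9) and then (8) gives

$$F_t\le\left(\sqrt{F_{t-1}}+17\Delta_t\right)^2+\frac\mu2\xi_t^2.$$

For nonnegative numbers, $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$. Induction therefore yields

$$\sqrt{F_T}\le\Big(\frac\mu2\sum_t\xi_t^2\Big)^{1/2}+17\sum_t\Delta_t.$$

This implies (10), since $17\sqrt2<25$. For a constant target, $\Delta_t=0$ when $t\ge2$. The recursion then gives $F_T\le289\Delta_1^2+\frac\mu2\sum_t\xi_t^2$, which implies (11). ∎

*Proof of Theorem 2:* Define

$$\Lambda_t(\mathbf X):=\mathcal E(\mathcal L_t;\mathbf X)+289\|\bar{\mathbf X}_t-\mathbf X\|_F^2,\qquad x_t:=\|\hat{\mathbf X}_t-\mathbf X_t^\star\|_F.$$

The bracket in (9) equals $-(2-\mu\kappa)\bar e_t^2-2(1-\mu\kappa)\bar e_t\xi_t+\mu\kappa\xi_t^2$. Condition first on $(\mathcal F_t,\mathbf J_t)$, and use $-2\bar e_tm_t\le\bar e_t^2+m_t^2$. By (A2), $\mathbb E[\bar e_t^2\mid\mathcal F_t]\ge\rho x_t^2$. The expectation of the bracket given $\mathcal F_t$ is therefore at most

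$$-\rho x_t^2+\rho\beta^2+\mu\kappa\sigma^2.$$

Inequality (8) holds for arbitrary matrices, so

$$\mathcal E(\mathcal L(\hat{\mathbf X}_t);\mathbf X_t^\star)\le289(x_t+\delta)^2\le578(x_t^2+\delta^2).$$

Apply convexity to steps 3 and 4 of Algorithm 1, and use $\mu\rho/2=1000\gamma$. With $\zeta^2:=1000(\beta^2+\mu\kappa\sigma^2/\rho)+578\delta^2$, this gives

$$\mathbb E[\Lambda_{t+1}(\mathbf X_t^\star)\mid\mathcal F_t]\le(1-\gamma)\Lambda_t(\mathbf X_t^\star)+\gamma\big(867-1000(1-\gamma)\big)x_t^2+\gamma\zeta^2.$$

Since $\rho\le1/(MN)$ and $\nu\ge1/N$, we have $\gamma<10^{-6}$. The middle term is thus nonpositive.

Put $u_t:=(\mathbb E\Lambda_t(\mathbf X_t^\star))^{1/2}$. By (8) and (A3), on every sample path,

$$\sqrt{\Lambda_{t+1}(\mathbf X_{t+1}^\star)}\le\sqrt{\Lambda_{t+1}(\mathbf X_t^\star)}+17\sqrt2(\alpha+\delta).$$

Hence

$$u_{t+1}\le\sqrt{(1-\gamma)u_t^2+\gamma\zeta^2}+17\sqrt2(\alpha+\delta).$$

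By the triangle inequality in $\mathbb R^2$, the square root is at most $\zeta+\sqrt{1-\gamma}\,(u_t-\zeta)_+$. Iterating, and using $1-\sqrt{1-\gamma}\ge\gamma/2$, gives

$$u_t\le\zeta+e^{-\gamma(t-1)/2}u_1+34\sqrt2\,(\alpha+\delta)/\gamma.$$

Finally, $u_1\le17\sqrt2(\|\mathbf X_0-\mathbf X_1^\star\|_F+\delta)$, and the left side of (12) is at most $u_t/17$. After division by $17$, the terms in $\alpha$ and $\delta$ total at most $3(\alpha+\delta)/\gamma$. Since $\sqrt{1000}/17<2$, (12) follows. ∎

## Appendix D: Lower Bounds

*Proof of Theorem 3:* Let $b:=\lceil1/\nu\rceil$, so that $1/\nu\le b\le2/\nu\le N/2$. The constructions use block matrices, as in the static lower bound of Candès and Tao [18].

*Part (a).* Let $\mathbf X^\star$ vanish outside its leading $b\times b$ block. Let row $i$ of that block be constant and equal to $\pm w/b$, with independent uniform signs. This matrix lies in $\mathcal X$ and has Frobenius norm $w$. Reveal positions $(1,1),\dots,(b,1)$. Each sign is independent of the past, so the expected total squared error is at least $w^2/b\ge\nu w^2/2$. Some choice of signs attains this bound.

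For the noise gain, reveal $y_t=0$ at position $(1,1)$ forever. The bound for the zero target forces the predictions to tend to zero. The same data are also explained by the block target, with $\xi_t^2=w^2/b^2$, and then $\bar e_t^2/\xi_t^2\to1$. This rules out a gain below one.

*Part (b).* Let the columns of $\mathbf V\in\mathbb R^{N\times r}$ be normalized indicators of $r$ disjoint sets of size $b$. Define $\mathbf U_0\in\mathbb R^{M\times r}$ in the same way on the first $rb\le M/2$ rows. Let $\mathbf Z\in\mathbb R^{M\times r}$ have entries $\pm1$ on the last $m:=\lfloor M/2\rfloor$ rows and zeros elsewhere. Put

$$W:=\left\lfloor\max\left\{\frac1{2\rho b},\ \left(\frac{\sigma^2}{4\rho^2b\alpha^2}\right)^{1/3}\right\}\right\rfloor.$$

Then $W\ge1$ and $\psi(\nu)/12\le\alpha W\le\psi(\nu)\le B/2$. For $t>W$, consider the trajectories

$$\mathbf X_\tau^\star=\mathbf\Theta_\tau\mathbf V^T,\qquad\mathbf\Theta_\tau:=\frac B2\mathbf U_0+\frac{\alpha\min\{(\tau-t+W)_+,W\}}{\sqrt{mr}}\,\mathbf Z.$$

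They satisfy (A3) and $\|\mathbf X_\tau^\star\|_2\le B$. The two summands occupy disjoint rows, so $\mathbf\Theta_\tau^T\mathbf\Theta_\tau\succeq(B^2/4)\mathbf I$. Thus the rank is $r$. Each row of the left singular factor has squared norm at most $4/B^2$ times that of the same row of $\mathbf\Theta_\tau$. This is at most $\max(1/b,1/m)\le\nu$, so (A1) holds.

Sample positions independently over time. Give each position probability $\rho$, and add any remaining probability to $(1,1)$. Use Gaussian noise of variance $\sigma^2/(\rho mrb)$ on the support of $\mathbf Z\mathbf V^T$, and no noise elsewhere. Then (A2) holds with $\beta=0$.

Flipping one sign of $\mathbf Z$ changes $b$ entries, each by at most $2\alpha W/\sqrt{mrb}$, during $W$ of the first $t$ steps. The total variation distance between the two laws of the data is at most $W\rho b$, which bounds the probability of sampling a changed entry. If $\sigma>0$, their Kullback–Leibler divergence is also at most $2W^3\rho^2b\alpha^2/\sigma^2$. By the choice of $W$ and Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$, the total variation distance is at most $1/2$.

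Now argue as in Assouad's lemma [19]. Under uniform signs, every test of a given sign errs with probability at least $1/4$. Use the signs of $\tilde{\mathbf X}_t\mathbf V$ as tests. Each of the $mr$ possible errors contributes at least $\alpha^2W^2/(mr)$ to

$$\|(\tilde{\mathbf X}_t-\mathbf X_t^\star)\mathbf V\|_F^2\le\|\tilde{\mathbf X}_t-\mathbf X_t^\star\|_F^2.$$

For some $\mathbf Z$, the mean-square error is therefore at least $\alpha^2W^2/4\ge(\psi(\nu)/24)^2$. ∎

## Appendix E: Lag of Nuclear Norm LMS

*Proof of Theorem 4:* Let $W:=MN=1/\rho$. Let $\mathbf X_t^\star$ have all entries equal to $\theta_t/\sqrt{MN}$, where $\theta_t$ moves back and forth between $0$ and $\alpha W$ in steps of size $\alpha$. Then (A1) and (A3) hold.

*Step sizes $\mu>2$.* Let $x_t$ be the $(1,1)$ entry of $\mathbf Y_t$ for ASVT, and of $\hat{\mathbf X}_t$ otherwise. With $j_t:=[\mathbf J_t]_{11}$, all three algorithms satisfy

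$$|x_{t+1}-(1-\mu j_t)x_t-\mu j_t\xi_t|\le h:=\mu(B+\lambda).$$

Put $\eta:=\rho(\mu-2)$. Jensen's inequality gives $\mathbb E[|x_{t+1}|\mid\mathcal F_t]\ge(1+\eta)|x_t|-h$, and hence

$$\mathbb E(|x_{t+1}|-h/\eta)_+\ge(1+\eta)\,\mathbb E(|x_t|-h/\eta)_+.$$

The expectation on the right is positive at $t=2$, because the noise is unbounded. Since $|[\hat{\mathbf X}_t]_{11}-x_t|\le\lambda$, the error diverges.

*Step sizes $\mu\le2$.* Write $\|\mathbf Z\|_{L^2}:=(\mathbb E\|\mathbf Z\|_F^2)^{1/2}$ and $\omega:=\alpha W/20$. Suppose, for contradiction, that $\|\hat{\mathbf X}_t-\mathbf X_t^\star\|_{L^2}\le\omega$ for all $t\ge t_0$. We may take $\theta_{t_0}=0$. Then $\|\mathbf X_{t_1}^\star\|_2=20\omega$ at $t_1:=t_0+W$.

The hypotheses give $\sigma^2\le\rho\omega^2$ and $\alpha\le\omega$. For $t\ge t_0$, the matrix $\mathbf G_t:=e_t\mathbf J_t$ therefore satisfies

$$\mathbb E[\mathbf G_t\mid\mathcal F_t]=\rho(\mathbf X_t^\star-\hat{\mathbf X}_t),\qquad\|\mathbf G_t\|_{L^2}^2\le2\rho\omega^2. \tag{19}$$

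For ASVT, split $\sum_{t_0\le t<t_1}\mathbf G_t$ into its predictable and martingale parts. Since $\mathbf D_\lambda$ is nonexpansive, (19) gives $\|\hat{\mathbf X}_{t_1}-\hat{\mathbf X}_{t_0}\|_{L^2}\le2(1+\sqrt2)\omega$. Hence $20\omega\le7\omega$, a contradiction.

For PLMS, put $\mathbf Z_t=\mathbf Z_t':=\hat{\mathbf X}_t$. For SVR-LMS, put

$$\mathbf Z_t:=\mathbf D_{\mu\lambda}(\hat{\mathbf X}_t),\qquad\mathbf Z_t':=\mathbf D_{\mu\lambda}(\hat{\mathbf X}_t-\mu\lambda\hat{\mathbf U}_t\hat{\mathbf V}_t^T).$$

In both cases,

$$\|\mathbf Z_t'\|_F\le\|\mathbf Z_t\|_F,\qquad\|\mathbf Z_{t+1}\|_F\le\|\mathbf Z_t'+\mu\mathbf G_t\|_F.$$

For SVR-LMS, the first inequality follows by comparing singular values. The second holds because $\|\mathbf D_{\mu\lambda}(\cdot)\|_F$ is the distance to the spectral ball of radius $\mu\lambda$. By (19),

$$\|\mathbf Z_{t+1}\|_{L^2}^2\le\|\mathbf Z_t\|_{L^2}^2+4\rho\omega\|\mathbf Z_t\|_{L^2}+8\rho\omega^2.$$

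Since $\|\mathbf Z_{t_0}\|_{L^2}\le\omega$, the maximum $v$ of $\|\mathbf Z_t\|_{L^2}$ over $[t_0,t_1]$ satisfies $v^2\le9\omega^2+4\omega v$. Thus $v\le6\omega$. For PLMS, this again gives $20\omega\le7\omega$. For SVR-LMS, it gives $20\omega\le7\omega+\mu\lambda$.

It remains to bound $\mu\lambda$ for SVR-LMS. By Markov's inequality, $\hat{\mathbf X}_{t_1}\ne\mathbf 0$ with probability at least $1/4$. On this event, the update implies

$$\mu\lambda\le\|\hat{\mathbf X}_{t_1+1}-\hat{\mathbf X}_{t_1}\|_F+2\|\mathbf G_{t_1}\|_F.$$

The right side has root mean square at most $2\omega+\alpha+2\sqrt{2\rho}\,\omega\le6\omega$. Hence $\mu\lambda\le12\omega$, and $20\omega\le19\omega$, a contradiction. ∎
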